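\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\title{Sweeping RED: Globally Optimal Subtask-Driven\\
Reinforcement Learning and Minimax CVaR Control\\
in Average-Reward Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
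\maketitle

\begin{abstract}
Reward-extended differential (RED) reinforcement learning, due to Rojas and Lee, learns a policy together with a few scalars, called subtasks, on which the reward depends. Its main application is the long-run conditional value-at-risk (CVaR). The joint problem can have suboptimal local maxima, and we show that the RED CVaR update can miss the optimum. We introduce \emph{Swept RED}, a model-free algorithm that converges almost surely to the global optimum for every bounded Lipschitz subtask function and every weakly communicating Markov decision process (MDP). It needs no uniqueness assumption and no balance between visit frequencies. With one subtask, it finds an $\eps$-optimal policy from $\tO(|\cS||\cA|H/\eps^2)$ samples, where $H$ bounds the bias spans. This is the minimax cost of solving a single MDP with a fixed reward. The algorithm stores logarithmically many tables and does constant amortized work per transition. For CVaR at level $\tau$ in MDPs of diameter $D$, it uses $\tO(|\cS||\cA|D/(\tau\eps^2))$ samples, and we prove a matching lower bound.
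\end{abstract}

\section{Introduction}

In an average-reward Markov decision process (MDP), an agent is judged by what it earns per step in the long run \citep{Puterman}. Several objectives that are not averages become averages once the reward may depend on an extra scalar, which is then optimized along with the policy. For the conditional value-at-risk (CVaR) this scalar is a quantile, and for the mean--variance criterion it is the mean.

\citet{RED} call such scalars \emph{subtasks}. Their reward-extended differential (RED) framework learns them from temporal-difference (TD) errors, without augmenting the state-space or solving one MDP per candidate value. Their main control theorem asserts almost sure convergence to the optimum. It assumes a piecewise linear and invertible subtask function, a communicating MDP, unique solutions, and balanced update frequencies, and it gives no rate. Moreover, its conclusion for CVaR fails on a one-state example (Section~\ref{sec:motivation}).

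In this work, we reach the global optimum with a different algorithm, \emph{Swept RED}. The subtask function may be any bounded function that is Lipschitz in the subtasks, the MDP need only be weakly communicating, and each state-action pair need only be visited infinitely often. The guarantee is non-asymptotic. It shows that optimizing one subtask globally costs no more, up to logarithmic factors, than solving a single MDP with a fixed reward. This holds for samples, memory, and computation simultaneously. As a consequence, we determine the minimax sample complexity of long-run CVaR optimization up to logarithmic factors.

Section~\ref{sec:related} reviews earlier results and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:motivation} explains why local updates are insufficient. Section~\ref{sec:swept} presents the algorithm and its guarantees, which are proved in Appendix~\ref{app:proofs}. Section~\ref{sec:cvar} treats CVaR, with proofs in Appendix~\ref{app:cvar}. Section~\ref{sec:discussion} discusses what remains open.

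\section{Related Work}
\label{sec:related}

\textbf{Average-Reward Reinforcement Learning:} Almost sure convergence of average-reward Q-learning was established by \citet{Abounadi} and \citet{Wan21}, and extended to weakly communicating MDPs by \citet{Wan24}. For a fixed reward with bias span $H$, the minimax sample complexity is $\widetilde\Theta(|\cS||\cA|H/\eps^2)$ \citep{WWY,ZC24}. Model-free methods first reached the rate $H^2/\eps^2$ \citep{LBC}. The remaining gap is the subject of \citet{ZC26} and of the preprint \citet{OptMF}, which attains the minimax rate over the full range of $\eps$. \citet{LRA} give bounds for learning from a single trajectory. All of these results concern one reward function. Our theorem contains that case, for which we claim no priority. Our contribution is to optimize over a continuum of rewards at the same cost.

Several of our tools are borrowed. Reference value functions come from \citet{Sidford} and \citet{Wainwright}. Truncating value updates so that their increments are cheap to estimate is due to \citet{JKSW}. Summing estimates over a binary tree goes back to \citet{Dwork}, and was used for variance reduction by \citet{Asi}. Our variance bound is a form of the total-variance argument of \citet{Azar}, and our discount factor follows \citet{WWY}. The two most recent fixed-reward papers above may use related devices; we have not compared the proofs in detail. Tracking optimal values along a path of MDPs has also been studied, for non-stationary environments, by \citet{ZIL}.

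\textbf{Risk-Aware Learning and Optimization in MDPs:} When the model is known, \citet{Xia23} study long-run CVaR, including its local optima and its global solution, and \citet{XiaMa} give global algorithms for mean--variance. When the model is unknown, the closest works are \citet{RED} and \citet{Wang26}. The latter prove convergence to a \emph{locally} CVaR-optimal policy, provided that the iterates enter a neighborhood of it sufficiently late. They assume densities, uniform minorization, a weighted contraction, and a strict action gap; unlike us, they allow unbounded costs. We know of no earlier finite-sample bound for learning a globally optimal long-run CVaR policy. The CVaR of an episodic return is a different objective, for which \citet{WKS} identified the sharp dependence on $\tau$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Average-Reward Reinforcement Learning}

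We consider an MDP with finite state and action sets $\cS,\cA$ and a bounded reward set $\mathcal R$. Taking action $a$ in state $s$ produces a reward and a next state $(R,S')$ with unknown law $p(\cdot\mid s,a)$. We write $\E_{s,a}$ for expectation under this law. For $v:\cS\to\mathbb R$, let $Pv(s,a)\doteq\E_{s,a}[v(S')]$ and $\spn(v)\doteq\max v-\min v$.

Let $f:\mathcal R\times\cZ\to\mathbb R$ be bounded and measurable. For a stationary policy $\pi$, the long-run average of the \emph{extended reward} $f(R_t,z)$ is
\[
\bar r_\pi(s,z)\doteq\lim_{T\to\infty}\frac1T\sum_{t=1}^T\E_\pi[f(R_t,z)\mid S_0=s].
\]
An MDP is \emph{weakly communicating} if its states form one closed class of mutually reachable states, plus states that are transient under every policy. In that case $g(z)\doteq\max_\pi\bar r_\pi(s,z)$ does not depend on $s$, and the optimality equation
\begin{equation}
\label{eq:bellman}
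g(z)+h_z(s)=\max_a\E_{s,a}[f(R,z)+h_z(S')]
\end{equation}
has a solution $h_z$, namely the bias of a Blackwell-optimal deterministic policy \citep[Chapters 8--10]{Puterman}. The bias of a policy is linear in the reward, and there are finitely many deterministic policies. Hence $\sup_z\spn(h_z)<\infty$.

Our objective is the joint optimum $\bar r^*\doteq\sup_{z\in\cZ}g(z)$, and the \emph{optimal subtask values} are the maximizers of $g$. This is the notion of optimality that the CVaR application of \citet{RED} requires.

\subsection{Conditional Value-at-Risk (CVaR)}

For a random variable $R\in[0,1]$ and $\tau\in(0,1)$, the lower-tail CVaR satisfies
\begin{equation}
\label{eq:RU}
\CVaR_\tau(R)=\max_{y\in[0,1]}\E\big[y-\tau^{-1}(y-R)^+\big],
\end{equation}
and the maximizers are the $\tau$-quantiles, or values-at-risk (VaR), of $R$ \citep{RU}. The long-run CVaR of a stationary policy, $\CVaR_\pi(s)$, is the CVaR of the Ces\`aro limit of the law of $R_t$ given $S_0=s$. This agrees with the definition in \citet{RED} whenever that law converges. We write $\CVaR^*$ for the maximum over stationary policies.

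\section{A Sweep-Driven Approach}
\label{sec:motivation}

The function $g$ is a maximum over policies, so it need not be concave even when $f$ is concave in $z$. Take one state and $\tau=1/2$. Let one action pay $1/4$, and let another pay $0$ with probability $1/4$ and $1$ otherwise. For the extended reward in \eqref{eq:RU},
\[
g(y)=\max\{y-2(y-1/4)^+,\;y/2\}.
\]
This has a strict local maximum of $1/4$ at $y=1/4$, while the global maximum is $1/2$ at $y=1$.

The RED CVaR update can also stall for a simpler reason. It moves its $Q$ and CVaR estimates by multiples of
\[
\delta=\VaR-\tau^{-1}(\VaR-R)^+-\CVaR+\max_aQ(S',a)-Q(S,A).
\]
When $R\ge\VaR$, it moves its VaR estimate by a multiple of $\delta+\CVaR-\VaR$. Take one state and two actions, with rewards uniform on $[0.1,0.2]$ and on $[0.8,0.9]$. Start every estimate at zero, as the algorithm permits. Then every increment is zero, and the worse action remains greedy forever. This MDP is communicating, its reward laws are continuous, and its solutions are unique. Theorem C.1.1 of \citet{RED} therefore does not provide a global guarantee.

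A safe alternative is to solve an MDP at each of $1/\eps$ values of $y$. This multiplies the number of samples by $1/\eps$ if done in sequence, and the memory by $1/\eps$ if done in parallel. We instead move the subtask slowly across its range and let one value table follow it. Each grid cell receives, on average, a factor $1/\eps$ fewer samples than solving an MDP would take. This suffices because we only ever estimate \emph{changes} in the TD error.

\section{Swept RED Reinforcement Learning}
\label{sec:swept}

We first specify the subtask functions that we allow, and the way in which the subtasks move.

\begin{definition}[Subtask function]
\label{def:subtask}
Let $\cZ=[0,1]^n$, $H\ge2$, and $L\ge1$. We call $f$ an $(H,L)$-subtask function for a weakly communicating MDP if:

i) $-H\le f\le2$, $\bar r^*\ge1$, and for every $z$ Equation \eqref{eq:bellman} has a solution with $\spn(h_z)\le H$; and

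ii) $|f(r,z')-f(r,z)|\le L\|z'-z\|_\infty$ for all $r,z,z'$. When $n=1$, we only require the weaker condition
\[
-LH(z'-z)\le f(r,z')-f(r,z)\le L(z'-z)\qquad\text{for } z\le z'.
\]
\end{definition}

Condition i) is a normalization. Any bounded $f$ can be mapped affinely into $[1,2]$, and it then satisfies i) for some finite $H$. The one-sided form of ii) is what yields the sharp dependence on $\tau$ for CVaR.

Given an accuracy $\eps\in(0,1)$, we set
\begin{equation}
\label{eq:param1}
\eta\doteq\eps/21,\qquad K\doteq\lceil H/\eta\rceil,\qquad\theta\doteq1/K,\qquad\gamma\doteq1-\theta,\qquad B\doteq K\eta\ge H.
\end{equation}

\begin{definition}[Sweep]
\label{def:sweep}
A sweep is a deterministic sequence $(\sigma_k,z_k)\in[0,1]\times\cZ$, $0\le k\le N$, such that the functions $f_k\doteq\sigma_kf(\cdot,z_k)$ satisfy:

i) $\sigma_0=0$ and $-\eta\le f_{k+1}-f_k\le\theta\eta$ for all $k<N$; and

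ii) for every $z\in\cZ$ there is a $k$ with $f_k\ge f(\cdot,z)-\eta$.
\end{definition}

We use the following sweep. Let $G\doteq\lceil L/\eta\rceil$. First hold $z_k=0$ and raise $\sigma_k$ from $0$ to $1$ in $2KG$ equal steps. Then follow a snake path through the grid $\{0,1/G,\ldots,(G-1)/G\}^n$, crossing each edge in $K$ equal steps. Property i) follows from Definition~\ref{def:subtask} and $\theta H\le\eta\le1$. For property ii), round $z$ down to the grid. The length satisfies $N\le3KG^n$.

Given a failure probability $\zeta\in(0,1)$, we also set
\begin{equation}
\label{eq:param2}
\ell\doteq\lfloor\log_2N\rfloor+1,\qquad\kappa\doteq10^{-6}/\ell,\qquad m\doteq\big\lceil\kappa^{-2}\log(2|\cS||\cA|N/\zeta)\big\rceil.
\end{equation}

\subsection{The TD Increment}

The algorithm works in rounds and holds a value table $V_k$ in round $k$. The TD error of round $k$ on a transition $(s,a,R,S')$, and its mean, are
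\[
\delta_k\doteq f_k(R)+\gamma V_k(S')-V_k(s),\qquad\bar\delta_k(s,a)\doteq\E_{s,a}[\delta_k].
\]
For $k\ge1$, let $j(k)$ be the largest power of two dividing $k$, and let $k^-\doteq k-j(k)$. The \emph{TD increment} is $\Delta_k\doteq\delta_k-\delta_{k^-}$, with both terms evaluated on the same transition.

Round $k$ uses the next $m\,j(k)$ visits to each state-action pair. Starting from $U_0=0$, it forms an optimistic estimate of $\bar\delta_k$:
\begin{equation}
\label{eq:U}
U_k(s,a)\doteq U_{k^-}(s,a)+\kappa\eta+\frac1{m\,j(k)}\sum_{\text{visits to }(s,a)}\Big(\Delta_k+\frac{\kappa\,\Delta_k^2}{j(k)\,\eta}\Big).
\end{equation}
Thus $U_k$ is a sum of at most $\ell$ estimates. It involves only the rounds $[k]_i\doteq2^i\lfloor k/2^i\rfloor$ for $0\le i\le\ell$.

The batch sizes reflect the following fact. Over a lag of $j$ rounds, the second moment of a TD increment can be of order $j^2\eta^2$ at a given pair. Along greedy actions, however, it is $O(j\eta^2)$ up to terms that telescope (Lemmas~\ref{lem:variance} and~\ref{lem:W}). For $j\le K$, this is because the value table moves slowly. For $j>K$, it is because the reward rises slowly and the table has bounded span. A batch proportional to $j$ is therefore enough at every lag.

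\subsection{The Swept RED Algorithm}

\textbf{Value and average-reward updates:} Starting from $V_0=0$, we set
\begin{subequations}
\label{eq:V}
\begin{align}
\bar R_k&\doteq\theta\max_{l\le k}\max_sV_l(s),\\
\rho_k(s)&\doteq\bar R_k-10\eta-\theta V_k(s),\\
u_k(s)&\doteq\max\Big\{\rho_k(s),\ \min\big\{\eta,\ 2K-V_k(s),\ \max_aU_k(s,a)\big\}\Big\},\\
V_{k+1}(s)&\doteq V_k(s)+u_k(s).
\end{align}
\end{subequations}
Here $\bar R_k$ estimates the best average-reward met so far. The term $\rho_k$ acts as a fictitious action that stays in place and pays slightly less than $\bar R_k$. It keeps the table close to its best level while the sweep crosses poor subtask values.

\textbf{Policy update:} For $1\le i\le\ell$, let $M_i\doteq22\eta\min\{2^i,K\}$, and define
\begin{equation}
\label{eq:W}
v_{i,k}\doteq V_k-V_{[k]_i}-\min_s\big(V_k-V_{[k]_i}\big)(s),\quad
\Phi_{i,k}\doteq\frac{v_{i,k}^2+M_iv_{i,k}}{2^i\eta},\quad
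W_k\doteq V_k+48\kappa\sum_{i=1}^\ell\Phi_{i,k}.
\end{equation}
The correction in $W_k$ cancels the optimism in \eqref{eq:U}. Let $a_k(s)\in\arg\max_aU_k(s,a)$. Starting from $Y_0=0$ and any deterministic $\pi_0$, we set
\begin{equation}
\label{eq:Y}
\big(Y_{k+1}(s),\pi_{k+1}(s)\big)\doteq
\begin{cases}
\big(W_{k+1}(s),\,a_k(s)\big),&W_{k+1}(s)\ge Y_k(s)-\eta,\\
\big(Y_k(s)-\eta,\,\pi_k(s)\big),&\text{otherwise.}
\end{cases}
\end{equation}

\textbf{Output:} Round $k$ is \emph{accepted} if $\theta\min_sV_k(s)\ge\bar R_k-7\eta$. For the last accepted round $k\le N$, the algorithm returns
\begin{equation}
\label{eq:out}
(\hat\pi,\hat Z,\hat R)\doteq\big(\pi_k,\ z_{(k-9K)^+},\ \bar R_k\big).
\end{equation}

\begin{theorem}[informal]
\label{thm:informal1}
Suppose that the MDP is weakly communicating, that every state-action pair is visited infinitely often, and that $f$ satisfies Definition~\ref{def:subtask}. With probability at least $1-\zeta$, the pair $(\hat\pi,\hat Z)$ is globally $\eps$-optimal from every initial state, and $|\hat R-\bar r^*|\le\eps$. For fixed $n$, Swept RED uses $\tO(HL^n/\eps^{n+1})$ samples per pair and $\tO(|\cS||\cA|)$ memory.
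\end{theorem}

\begin{theorem}[informal]
\label{thm:informal2}
Under the same assumptions, restart Swept RED with geometrically decreasing $\eps$, without knowledge of $H$ or $L$. Almost surely, the average-reward estimates converge to $\bar r^*$, the subtask estimates converge to the set of global maximizers, and the returned policies are exactly optimal after finitely many restarts.
\end{theorem}

The formal statements are Theorems~\ref{thm:main} and~\ref{thm:as}. The latter also recovers a solution of the Bellman optimality equation.

\section{Case Study: Swept RED for CVaR Optimization}
\label{sec:cvar}

Let the rewards lie in $[0,1]$. Following \citet{RED}, we treat VaR as the single subtask. After a shift by one, the subtask function is
\begin{equation}
\label{eq:fcvar}
f(r,y)=1+y-\tau^{-1}(y-r)^+,\qquad y\in[0,1].
\end{equation}
Its slope in $y$ can be as low as $1-1/\tau$, but it never exceeds $1$. A sweep from left to right can therefore use $L=1$. Recall that an MDP has \emph{diameter} at most $D$ if every state can be reached from every other, under some policy, in at most $D$ steps in expectation.

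\begin{theorem}[informal]
\label{thm:informal3}
In MDPs of diameter at most $D$, the minimax number of samples needed to learn a policy whose long-run CVaR is within $\eps$ of optimal is
\[
\widetilde\Theta\Big(\frac{|\cS||\cA|D}{\tau\eps^2}\Big),
\]
and Swept RED attains it. The reward distributions may have atoms, and the optimal VaR need not be unique.
\end{theorem}

Table~\ref{tab} compares this with the alternatives. Its third row is our own calculation. It applies the optimal fixed-reward bound at $O(1/\eps)$ thresholds, after rescaling \eqref{eq:fcvar} to unit range.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\hline
Method & Guarantee & Samples per pair\\
\hline
\citet{RED} & can stall (Section~\ref{sec:motivation}) & no bound\\
\citet{Wang26} & local optimum, after local entry & no bound\\
Sequential grid search with an optimal solver & global optimum & $\tO(D/(\tau^2\eps^3))$\\
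Swept RED (Corollary~\ref{cor:cvar}) & global optimum & $\tO(D/(\tau\eps^2))$\\
Any algorithm (Theorem~\ref{thm:lower}) & global optimum & $\Omega(D/(\tau\eps^2))$\\
\hline
\end{tabular}
\caption{Learning long-run CVaR. The four methods use $\tO(|\cS||\cA|)$ memory. The lower bound holds with unlimited memory.}
\label{tab}
\end{table}

\section{Discussion, Limitations, and Future Work}
\label{sec:discussion}

We have shown that subtasks can be optimized globally from TD errors alone, and that a single subtask adds only logarithmic factors to the cost of average-reward learning. For long-run CVaR, the resulting bound is optimal in $|\cS|$, $|\cA|$, $D$, $\tau$, and $\eps$, up to logarithmic factors.

These results have limitations. They concern a new algorithm, not the original RED recursions. Swept RED processes each transition once and discards it, but it changes its value table only between rounds. It relies on the behavior policy for exploration, so we obtain no regret bound. The constants were chosen to make the proofs easy to check and are far too large for practical use, and we report no experiments. For $n\ge2$ subtasks, we save a factor $1/\eps$ over sequential grid search, but we do not know whether the exponent $n+1$ is optimal for algorithms with this little memory. That question, and the extension to function approximation, remain open.

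\begin{thebibliography}{99}\small
\bibitem[Abounadi et~al.(2001)]{Abounadi} J.~Abounadi, D.~Bertsekas, and V.~Borkar. Learning algorithms for Markov decision processes with average cost. \emph{SIAM J. Control Optim.}, 2001.
\bibitem[arXiv:2612.20059(2026)]{OptMF} \emph{Optimal model-free sample complexity for time-homogeneous MDPs}. Preprint, arXiv:2612.20059, 2026.
\bibitem[Asi et~al.(2021)]{Asi} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem[Azar et~al.(2013)]{Azar} M.~G. Azar, R.~Munos, and H.~Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 2013.
\bibitem[Dwork et~al.(2010)]{Dwork} C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.
\bibitem[Jaksch et~al.(2010)]{JOA} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 2010.
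\bibitem[Jin et~al.(2024)]{JKSW} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.
\bibitem[Lee et~al.(2025)]{LBC} J.~Lee, M.~Bravo, and R.~Cominetti. Near-optimal sample complexity for MDPs via anchoring. \emph{ICML}, 2025.
\bibitem[Lee et~al.(2026)]{LRA} J.~Lee, E.~K. Ryu, and V.~Aggarwal. Learning policy from a single trajectory in average-reward Markov decision process. arXiv:2606.16729, 2026.
\bibitem[Puterman(1994)]{Puterman} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Rockafellar and Uryasev(2002)]{RU} R.~T. Rockafellar and S.~Uryasev. Conditional value-at-risk for general loss distributions. \emph{J. Banking \& Finance}, 2002.
\bibitem[Rojas and Lee(2025)]{RED} J.~S. Rojas and C.-G. Lee. Burning RED: Unlocking subtask-driven reinforcement learning and risk-awareness in average-reward Markov decision processes. \emph{Reinforcement Learning Journal}, 2025. arXiv:2410.10578.
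\bibitem[Sidford et~al.(2018)]{Sidford} A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. \emph{SODA}, 2018.
\bibitem[Wainwright(2019)]{Wainwright} M.~J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.
\bibitem[Wan et~al.(2021)]{Wan21} Y.~Wan, A.~Naik, and R.~S. Sutton. Learning and planning in average-reward Markov decision processes. \emph{ICML}, 2021.
\bibitem[Wan et~al.(2024)]{Wan24} Y.~Wan, H.~Yu, and R.~S. Sutton. On convergence of average-reward Q-learning in weakly communicating Markov decision processes. Preprint, 2024.
\bibitem[Wang et~al.(2022)]{WWY} J.~Wang, M.~Wang, and L.~F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. Preprint, 2022.
\bibitem[Wang et~al.(2023)]{WKS} K.~Wang, N.~Kallus, and W.~Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. \emph{ICML}, 2023.
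\bibitem[Wang et~al.(2026)]{Wang26} Q.~Wang, H.~Cao, J.-Q. Hu, M.~Hu, and L.~Xia. Long-run conditional value at risk reinforcement learning. arXiv:2603.09734, 2026.
\bibitem[Xia and Ma(2023)]{XiaMa} L.~Xia and S.~Ma. Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710, 2023.
\bibitem[Xia et~al.(2023)]{Xia23} L.~Xia, L.~Zhang, and P.~W. Glynn. Risk-sensitive Markov decision processes with long-run CVaR criterion. \emph{Production and Operations Management}, 2023.
\bibitem[Zhang et~al.(2026)]{ZIL} Z.~Zhang, M.~Imani, and T.~Lan. Geometry of drifting MDPs with path-integral stability certificates. arXiv:2601.21991, 2026.
\bibitem[Zurek and Chen(2024)]{ZC24} M.~Zurek and Y.~Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. \emph{NeurIPS}, 2024.
\bibitem[Zurek and Chen(2026)]{ZC26} M.~Zurek and Y.~Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.
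\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{The Swept RED Algorithm}
\label{app:alg}

\begin{algorithm}[h]
\caption{Swept RED (Tabular)}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $f$, $H$, $L$, $\eps$, $\zeta$, and a stream of transitions
\STATE Fix the sweep of Section~\ref{sec:swept} and the parameters \eqref{eq:param1} and \eqref{eq:param2}
\STATE Set $V_0$, $U_0$, $Y_0$ to zero; choose any deterministic $\pi_0$; set the output to $(\pi_0,z_0,0)$
\FOR{$k=1,\ldots,N$}
\STATE Compute $V_k$ and $\bar R_k$ by \eqref{eq:V}, $W_k$ by \eqref{eq:W}, and $Y_k$, $\pi_k$ by \eqref{eq:Y}
\STATE If round $k$ is accepted, overwrite the output with \eqref{eq:out}
\STATE Accumulate $U_k$ by \eqref{eq:U} over the next $m\,j(k)$ visits to each pair, ignoring surplus visits
\STATE Retain $V_l$ and $U_l$ only for $l\in\{[k]_0,\ldots,[k]_\ell\}$
\ENDFOR
\STATE return the output
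\end{algorithmic}
\end{algorithm}

Every table that round $k$ needs has been retained. Indeed, $k^-=[k-1]_i$ when $j(k)=2^i$, and $[k]_i\in\{k,[k-1]_i\}$ for every $i$. The memory is therefore $O(|\cS||\cA|\ell)$ numbers.

Each transition requires at most two evaluations of $f$ and $O(1)$ other operations. The rest of a round requires $O(|\cS||\cA|+|\cS|\ell)$ operations, which is dominated by its at least $m|\cS||\cA|$ transitions. The number of samples used per pair is
\begin{equation}
\label{eq:count}
\sum_{k=1}^Nm\,j(k)\le m\sum_{i=0}^{\ell-1}2^i\lfloor N/2^i\rfloor\le mN\ell .
\end{equation}

\section{Convergence Proofs}
\label{app:proofs}

We first prove the finite-sample theorem and then deduce almost sure convergence. Both rest on the following assumptions.

\begin{assumption}[Model Assumption]
\label{ass:model}
The MDP is weakly communicating, and $f$ is an $(H,L)$-subtask function.
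\end{assumption}

\begin{assumption}[Sampling Assumption]
\label{ass:sampling}
At each step a pair $(s,a)$ is selected. Given this pair and the past, the outcome $(R,S')$ has law $p(\cdot\mid s,a)$. Almost surely, every pair is selected infinitely often.
\end{assumption}

Assumption~\ref{ass:sampling} covers a simulator, and also a single trajectory that keeps visiting every pair. If the expected time to visit all pairs is at most $t_{\mathrm{cov}}$ after every history, then Algorithm~\ref{alg} takes at most $t_{\mathrm{cov}}\,mN\ell$ steps in expectation.

\subsection{Finite-Sample Guarantee for Swept RED}

\begin{theorem}[Global Optimality of Swept RED]
\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:sampling} hold, and let $\eps,\zeta\in(0,1)$. With probability at least $1-\zeta$, the output of Algorithm~\ref{alg} satisfies
\[
\bar r_{\hat\pi}(s,\hat Z)\ge\bar r^*-\eps\quad\text{for all }s\in\cS,\qquad\text{and}\qquad|\hat R-\bar r^*|\le\eps .
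\]
The algorithm stores $O(|\cS||\cA|\log N)$ numbers and uses $O\big(N\log^3N\,\log(|\cS||\cA|N/\zeta)\big)$ samples per pair, where $N\le3\lceil21H/\eps\rceil\lceil21L/\eps\rceil^n$.
\end{theorem}

The resource bounds follow from Appendix~\ref{app:alg}. We prove the rest through seven lemmas, of which only Lemma~\ref{lem:conf} is probabilistic. Throughout, we write
\[
r_k(s,a)\doteq\E_{s,a}[f_k(R)],\qquad X_{i,k}(s,a)\doteq\E_{s,a}\big[(\delta_k-\delta_{[k]_i})^2\big].
\]
We use $\theta B=\eta$ freely. By Definition~\ref{def:sweep},
\begin{equation}
\label{eq:slow}
r_l\le r_b+(l-b)\theta\eta\qquad\text{for }b\le l.
\end{equation}

\subsubsection{Stability and Optimism}

\begin{lemma}
\label{lem:det}
For all $k$ and $s$, we have $-10\eta\le u_k(s)\le\eta$, \ $0\le\bar R_k\le2$, and $\bar R_k-11\eta\le\theta V_k(s)\le\bar R_k$. In particular, $\spn(V_k)\le11B$.
\end{lemma}

\begin{proof}
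By definition, $\bar R_k\ge0$, $\theta V_k\le\bar R_k$, and $u_k\ge\rho_k\ge-10\eta$. The other claims follow once we show that $\rho_k\le\eta$ and $\bar R_k\le2$. Both hold at $k=0$.

Suppose that they hold at $k$. Then $u_k\le\eta$, so $\bar R_{k+1}\le\bar R_k+\theta\eta$, and
\[
\rho_{k+1}\le\rho_k+\theta\eta-\theta u_k\le\gamma\rho_k+\theta\eta\le\eta .
\]
Also $V_{k+1}\le\max\{\gamma V_k+\bar R_k,\,2K\}=2K$, because $2\gamma K+2=2K$. Hence $\bar R_{k+1}\le2$.
\end{proof}

\begin{lemma}
\label{lem:conf}
With probability at least $1-\zeta$, for all $k\le N$ and at every state-action pair,
\begin{equation}
\label{eq:conf}
0\le U_k-\bar\delta_k\le2\ell\kappa\eta+12\kappa\sum_{i=1}^\ell\frac{X_{i,k}}{2^i\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $k\ge1$ and $(s,a)$. Put $j=j(k)$ and $\lambda=\kappa/(j\eta)$. Condition on the history before the samples of round $k$, which determines $V_k$ and $V_{k^-}$. The next $mj$ visits to $(s,a)$ occur at finite stopping times, so their outcomes are independent with law $p(\cdot\mid s,a)$.

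By Definition~\ref{def:sweep} and Lemma~\ref{lem:det}, $|\Delta_k|\le21j\eta$, so $|\lambda\Delta_k|\le1/10$. For $|t|\le1/10$ we have $e^{-t-t^2}\le1-t$ and $e^{t+t^2}\le1+t+2t^2$. Writing $\E$ for $\E_{s,a}$, we obtain
\[
\E\,e^{-\lambda(\Delta_k+\lambda\Delta_k^2)}\le e^{-\lambda\E\Delta_k},\qquad
\E\,e^{\lambda(\Delta_k+\lambda\Delta_k^2)}\le e^{\lambda\E\Delta_k+2\lambda^2\E\Delta_k^2}.
\]
By Chernoff's bound, the sample mean in \eqref{eq:U} lies in $[\E\Delta_k-\kappa\eta,\ \E\Delta_k+2\lambda\E\Delta_k^2+\kappa\eta]$, except with probability
\[
2e^{-mj\lambda\kappa\eta}=2e^{-m\kappa^2}\le\zeta/(|\cS||\cA|N).
\]
Since $\E\Delta_k=\bar\delta_k-\bar\delta_{k^-}$, a union bound gives, with probability at least $1-\zeta$, for all $k\ge1$ and all pairs,
\begin{equation}
\label{eq:edge}
0\le(U_k-\bar\delta_k)-(U_{k^-}-\bar\delta_{k^-})\le2\kappa\eta+\frac{2\kappa\,\E\Delta_k^2}{j(k)\eta}.
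\end{equation}

We sum \eqref{eq:edge} along the chain $k,k^-,(k^-)^-,\ldots,0$, using $U_0=\bar\delta_0=0$. The links of this chain go from $[k]_i$ to $[k]_{i+1}$, one for each $i<\ell$ at which these differ. Such a link has length $2^i$, and its TD increment has second moment at most $2X_{i,k}+2X_{i+1,k}$. We have $X_{0,k}=0$. For $i\ge1$, the total coefficient of $X_{i,k}$ is at most $4\kappa/(2^i\eta)+4\kappa/(2^{i-1}\eta)=12\kappa/(2^i\eta)$.
\end{proof}

For the rest of the proof of Theorem~\ref{thm:main}, we work on the event \eqref{eq:conf}.

\begin{lemma}
\label{lem:super}
For all $k$, $s$, and $a$, we have $\bar\delta_k(s,a)\le\eta$.
\end{lemma}

\begin{proof}
The claim holds at $k=0$. Suppose that it holds at $k$. We also have $\bar\delta_k\le U_k$ by \eqref{eq:conf}, and $\bar\delta_k(s,a)\le2+2\gamma K-V_k(s)=2K-V_k(s)$ by Lemma~\ref{lem:det}. These three bounds give $\bar\delta_k(s,a)\le u_k(s)$. Therefore,
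\[
\bar\delta_{k+1}(s,a)=\bar\delta_k(s,a)-u_k(s)+\gamma Pu_k(s,a)+(r_{k+1}-r_k)(s,a)\le\gamma\eta+\theta\eta=\eta.\qedhere
\]
\end{proof}

\subsubsection{Second Moments of the TD Increments}

\begin{lemma}
\label{lem:variance}
For $1\le i\le\ell$ and all $k$, $s$, and $a$:

i) $0\le\Phi_{i,k}\le968B$;

ii) $\Phi_{i,k+1}\le\Phi_{i,k}+726\eta$; and

iii) with $c\doteq\eta-\bar\delta_k(s,a)$,
\[
\frac{X_{i,k}(s,a)}{2^i\eta}\le2\big[\gamma P\Phi_{i,k}(s,a)-\Phi_{i,k}(s)+66c+1936\eta\big].
\]
\end{lemma}

\begin{proof}
Write $j=2^i$, $b=[k]_i$, $M=M_i$, $w=V_k-V_b$, $v=v_{i,k}$, and $\Phi=\Phi_{i,k}$. Note that $k-b<j$ and $M=22\min\{j\eta,B\}$.

\emph{i)} Lemma~\ref{lem:det} gives $\spn(w)\le\min\{11j\eta,22B\}\le M$, so $0\le v\le M$. Hence $0\le\Phi\le2M^2/(j\eta)\le44M\le968B$.

\emph{ii)} If $[k+1]_i=k+1$, then $\Phi_{i,k+1}=0$. Otherwise $[k+1]_i=b$, and $v_{i,k+1}\le v+\spn(u_k)\le v+11\eta$. The map $t\mapsto t^2+Mt$ is increasing on $[0,M]$ with slope at most $3M$. So $\Phi$ grows by at most $33M\eta/(j\eta)\le726\eta$.

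\emph{iii)} Write $\delta_k-\delta_b=\xi+\chi$, where
\[
\xi\doteq v(S')-v(s),\qquad\chi\doteq f_k(R)-f_b(R)-\theta w(S').
\]
Let $d\doteq11\theta j\eta$. We have $-j\eta\le f_k-f_b\le\theta j\eta$ and $-10j\eta\le w\le j\eta$, so $\chi\le d$ and $|\chi|\le11j\eta$. We also have $|f_k|,|f_b|\le H$ and $\theta V_k,\theta V_b\in[-1,2]$, so $|\chi|\le2H+3\le4B$. Hence $|\chi|\le M$.

By Lemma~\ref{lem:super}, $c\ge0$ and
\begin{equation}
\label{eq:drift}
\E\xi+\E\chi=\bar\delta_k(s,a)-\bar\delta_b(s,a)\ge-c .
\end{equation}
In particular, $-\E\xi\le c+d$. Omitting the argument $(s,a)$, we get
\[
\E\xi^2=P(v^2)-v(s)^2-2v(s)\E\xi\le P(v^2)-v(s)^2+2M(c+d).
\]
Next, $\chi\le d$ implies $|\chi|\le2d-\chi$. Using \eqref{eq:drift} again,
\[
\E\chi^2\le M(2d-\E\chi)\le M\big(2d+c+Pv-v(s)\big).
\]
Adding the last two bounds gives
\[
\frac{X_{i,k}}{2j\eta}\le\frac{\E\xi^2+\E\chi^2}{j\eta}\le P\Phi-\Phi(s)+\frac{3Mc}{j\eta}+44M\theta\le P\Phi-\Phi(s)+66c+968\eta .
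\]
Finally, $P\Phi=\gamma P\Phi+\theta P\Phi\le\gamma P\Phi+968\eta$ by i).
\end{proof}

The estimation error at an individual pair may be much larger than $\eta$. The next lemma shows that the corrected table $W_k$ nevertheless satisfies a Bellman inequality with error $\eta$ at every state.

\begin{lemma}
\label{lem:W}
For all $k$, we have $V_k\le W_k\le V_k+B$. For all $k<N$ and $s$, at least one of the following holds, where $a=a_k(s)$:
\begin{align}
W_{k+1}(s)&\le\bar R_k-9\eta+\gamma W_k(s),\label{eq:rest}\\
W_{k+1}(s)&\le r_k(s,a)+\gamma PW_k(s,a)+\eta.\label{eq:act}
\end{align}
\end{lemma}

\begin{proof}
Let $\Psi_k\doteq W_k-V_k$. Since $\kappa\ell=10^{-6}$, Lemma~\ref{lem:variance} gives $0\le\Psi_k\le B/10$ and $\Psi_{k+1}\le\Psi_k+\eta/10$.

\textbf{Case 1: $u_k(s)=\rho_k(s)$.} Then $V_{k+1}(s)=\bar R_k-10\eta+\gamma V_k(s)$. Also $\Psi_{k+1}(s)\le\gamma\Psi_k(s)+\eta/5$. Adding these gives \eqref{eq:rest}.

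\textbf{Case 2: $u_k(s)>\rho_k(s)$.} Then $-10\eta\le u_k(s)\le U_k(s,a)$. Let $\omega\doteq U_k(s,a)-\bar\delta_k(s,a)\ge0$. The quantity $c$ in Lemma~\ref{lem:variance} satisfies $c=\eta-U_k(s,a)+\omega\le11\eta+\omega$. Substituting Lemma~\ref{lem:variance} iii) into \eqref{eq:conf},
\begin{align*}
\omega&\le\tfrac12\big(\gamma P\Psi_k-\Psi_k(s)\big)+\kappa\ell\big[2\eta+24(66c+1936\eta)\big]\\
&\le\tfrac12\big(\gamma P\Psi_k-\Psi_k(s)\big)+10^{-6}(63890\,\eta+1584\,\omega)\\
&\le\tfrac12\big(\gamma P\Psi_k-\Psi_k(s)\big)+\eta/10+\omega/2 .
\end{align*}
Hence $\omega\le\gamma P\Psi_k-\Psi_k(s)+\eta/5$. Moreover, $V_{k+1}(s)\le V_k(s)+U_k(s,a)=r_k+\gamma PV_k+\omega$. It follows that
\[
W_{k+1}(s)\le V_{k+1}(s)+\Psi_k(s)+\eta/10\le r_k+\gamma PW_k+3\eta/10,
\]
which gives \eqref{eq:act}.
\end{proof}

\subsubsection{Accuracy of the Average-Reward Estimate}

Let $g_k\doteq\sigma_kg(z_k)$ and $h_k\doteq\sigma_k(h_{z_k}-\min h_{z_k})$. Then $0\le h_k\le B$, and \eqref{eq:bellman} gives
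\begin{equation}
\label{eq:bellk}
g_k+h_k(s)=\max_a\,(r_k+Ph_k)(s,a).
\end{equation}
Let $\hat g\doteq\max_kg_k$. By Definition~\ref{def:sweep} ii) and $\bar r^*\ge1$, we have $\bar r^*-\eta\le\hat g\le\bar r^*$.

\begin{lemma}
\label{lem:record}
For all $k$, we have $\theta\min_sV_k(s)\ge g_k-2\eta$ and $\bar R_k\le\hat g+5\eta$.
\end{lemma}

\begin{proof}
\emph{Lower bound.} Let $s$ minimize $V_k-h_k$, with minimum value $d$. Let $a$ attain the maximum in \eqref{eq:bellk} at $s$. By Lemma~\ref{lem:super},
\[
\eta\ge r_k+\gamma P(h_k+d)-h_k(s)-d=g_k-\theta Ph_k-\theta d\ge g_k-\eta-\theta d .
\]
Since $V_k\ge h_k+d\ge d$, the bound follows.

\emph{Upper bound.} As $\bar R_k$ is nondecreasing, it suffices to bound $\bar R\doteq\bar R_N$. Suppose that $\bar R>\hat g+5\eta$, and choose $k$ with $\max_sV_k(s)=K\bar R$. Since $V_k\le k\eta$ and $\bar R>\eta$, we have $k>K$. Let $b\doteq k-K$, and define
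\[
d_l\doteq\max_s\,(W_l-h_b)(s)-K\bar R,\qquad b\le l\le k.
\]
By Lemma~\ref{lem:W}, $d_b\le B$ and $d_k\ge-B$.

Fix $b\le l<k$ and a state $s$, and use $W_l\le h_b+K\bar R+d_l$. If \eqref{eq:rest} holds in round $l$, then
\[
W_{l+1}(s)-h_b(s)-K\bar R\le\gamma d_l-9\eta-\theta h_b(s)\le\gamma d_l-3\eta .
\]
If \eqref{eq:act} holds, then $r_l\le r_b+\eta$ by \eqref{eq:slow}, and \eqref{eq:bellk} with $h_b\ge0$ gives
\[
W_{l+1}(s)-h_b(s)-K\bar R\le\gamma d_l+g_b+2\eta-\bar R\le\gamma d_l-3\eta .
\]
Thus $d_{l+1}\le\gamma d_l-3\eta$. Iterating $K$ times and using $\gamma^K\le1/e$,
\[
d_k\le\gamma^KB-3B(1-\gamma^K)\le(4/e-3)B<-B,
\]
which is a contradiction.
\end{proof}

\subsubsection{Optimality of the Policy and Subtask Estimates}

\begin{lemma}
\label{lem:policy}
Suppose that round $k$ is accepted and $\bar R_k>7\eta$. Let $b=(k-9K)^+$. Then $\sigma_b\,\bar r_{\pi_k}(s,z_b)\ge\bar R_k-18\eta$ for every $s$.
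\end{lemma}

\begin{proof}
Unrolling \eqref{eq:Y} and using $W_0=0$, we have
\begin{equation}
\label{eq:Ymax}
Y_k(s)=\max_{0\le t\le k}\big[W_t(s)-\eta(k-t)\big]\ge V_k(s)\ge K\bar R_k-7B>0 .
\end{equation}
Fix $s$. Since $Y_k(s)>0$, the largest maximizing index is positive; call it $l+1$. By \eqref{eq:Y}, $\pi_k(s)=a_l(s)$.

We first show that round $l$ is recent. Since $W_{l+1}\le K\bar R_k+B$,
\[
\eta(k-l-1)=W_{l+1}(s)-Y_k(s)\le8B .
\]
Hence $k-l\le9K$, so $b\le l\le b+9K$. By \eqref{eq:slow}, $r_l\le r_b+9\eta$.

We next rule out \eqref{eq:rest} in round $l$. Maximality gives $W_l(s)\le W_{l+1}(s)+\eta$, so \eqref{eq:rest} would imply $\theta W_{l+1}(s)\le\bar R_k-8\eta$. This contradicts $W_{l+1}(s)\ge Y_k(s)\ge K\bar R_k-7B$.

So \eqref{eq:act} holds in round $l$, with $a=\pi_k(s)$. By \eqref{eq:Ymax}, $W_l\le Y_k+\eta(k-l)$ at every state. Therefore,
\begin{align*}
Y_k(s)&=W_{l+1}(s)-\eta(k-l-1)\\
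&\le r_l(s,a)+\gamma PY_k(s,a)+2\eta\\
&\le r_b(s,\pi_k(s))+\gamma PY_k(s,\pi_k(s))+11\eta .
\end{align*}
The resulting inequality no longer involves $l$, and it holds for every $s$. Let $\mu$ be the Ces\`aro limit of the state distribution under $\pi_k$ from an arbitrary initial state $s_0$. This distribution is invariant, so averaging under it gives
\[
\sigma_b\,\bar r_{\pi_k}(s_0,z_b)\ge\theta\sum_s\mu(s)Y_k(s)-11\eta\ge\bar R_k-18\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $k^*$ with $g_{k^*}=\hat g$. By Lemma~\ref{lem:record},
\[
\theta\min_sV_{k^*}(s)\ge\hat g-2\eta\ge\bar R_{k^*}-7\eta,
\]
so round $k^*$ is accepted. The last accepted round $k$ thus satisfies $k\ge k^*$, and
\[
\bar r^*-3\eta\le\hat g-2\eta\le\bar R_k\le\bar r^*+5\eta .
\]
This proves $|\hat R-\bar r^*|\le\eps$. It also gives $\bar R_k\ge1-3\eta>7\eta$. By Lemma~\ref{lem:policy}, $\sigma_b\,\bar r_{\hat\pi}(s,\hat Z)\ge\bar r^*-21\eta=\bar r^*-\eps$ for every $s$. The right-hand side is positive and $\sigma_b\in[0,1]$, so $\bar r_{\hat\pi}(s,\hat Z)\ge\bar r^*-\eps$.
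\end{proof}

\subsection{Almost Sure Convergence of Swept RED}

In epoch $\nu=2,3,\ldots$, run Algorithm~\ref{alg} with $\eps=\zeta=2^{-\nu}$, using $\nu$ in place of both $H$ and $L$. Denote the output by $(\hat\pi_\nu,\hat Z_\nu,\hat R_\nu)$.

If action values are wanted, end the epoch with $\nu^2$ steps of sampled Q-value iteration. These start from zero and use the reward $f(\cdot,\hat Z_\nu)$, the discount factor $1-1/\nu$, and $\nu^7$ fresh samples per pair in each step. Call the result $Q_\nu$. This stage has negligible cost and is needed only for part iv) below.

\begin{theorem}[Convergence of Swept RED]
\label{thm:as}
Let Assumptions~\ref{ass:model} and~\ref{ass:sampling} hold for some unknown $H$ and $L$, and let $\cZ^*\doteq\arg\max g$. Then, almost surely:

i) for all large $\nu$, $|\hat R_\nu-\bar r^*|\le2^{-\nu}$ and $\min_s\bar r_{\hat\pi_\nu}(s,\hat Z_\nu)\ge\bar r^*-2^{-\nu}$, so that both errors are $\tO(T^{-1/(n+1)})$ once $T$ samples per pair have been used;

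ii) the distance from $\hat Z_\nu$ to $\cZ^*$ tends to zero;

iii) for all large $\nu$, the policy $\hat\pi_\nu$ is exactly optimal, in that $\max_z\min_s\bar r_{\hat\pi_\nu}(s,z)=\bar r^*$; and

iv) the sequence $(\hat Z_\nu,\,Q_\nu-\min Q_\nu)$ is bounded, and each limit point $(z,q)$ satisfies $z\in\cZ^*$ and
\[
q(s,a)=\E_{s,a}\big[f(R,z)-\bar r^*+\max_{a'}q(S',a')\big].
\]
In particular, the sequence converges if $\cZ^*$ is a single point and $q$ is unique up to a constant.
\end{theorem}

\begin{proof}
\emph{i)} Every epoch uses a fixed finite number of samples, so it terminates. For $\nu\ge\max\{H,L\}$, Theorem~\ref{thm:main} applies conditionally on the past. The failure probabilities are summable, so the Borel--Cantelli lemma gives the two bounds. The first $\nu+1$ epochs use $2^{(n+1)\nu}$ samples per pair, up to a polynomial in $\nu$, which gives the rate.

\emph{ii)} The function $g$ is continuous on the compact set $\cZ$, and $g(\hat Z_\nu)\to\bar r^*$ by i).

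\emph{iii)} The quantity $\max_z\min_s\bar r_\pi(s,z)$ takes finitely many values over deterministic policies. By i), it tends to $\bar r^*$ along $\hat\pi_\nu$.

\emph{iv)} All targets in the Q-value iteration lie in $[-H\nu,H\nu]$. By Hoeffding's inequality, a given sample mean has error above $\nu^{-2}$ with probability at most $2e^{-\nu/(2H^2)}$. There are $\nu^2|\cS||\cA|$ sample means in epoch $\nu$. By the Borel--Cantelli lemma, all their errors are at most $\nu^{-2}$ for large $\nu$. Let $Q_\nu^\circ$ be the exact discounted fixed point. By contraction,
\[
\|Q_\nu-Q^\circ_\nu\|_\infty\le1/\nu+H\nu e^{-\nu}\to0 .
\]
Normalize $h=h_{\hat Z_\nu}$ so that $0\le h\le H$. By \eqref{eq:bellman}, $\nu g(\hat Z_\nu)+h$ is a supersolution of the discounted Bellman equation, and $\nu g(\hat Z_\nu)+h-H$ is a subsolution. So $q_\nu\doteq Q^\circ_\nu-\nu g(\hat Z_\nu)$ satisfies $|\max_aq_\nu(s,a)|\le H$ and
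\[
q_\nu(s,a)=\E_{s,a}\big[f(R,\hat Z_\nu)-g(\hat Z_\nu)+(1-1/\nu)\max_{a'}q_\nu(S',a')\big].
\]
Hence $q_\nu$ is bounded. We pass to the limit along convergent subsequences and use ii). The limiting equation is unchanged by adding a constant to $q$, which completes the proof.
\end{proof}

\section{Applying Swept RED to CVaR Optimization}
\label{app:cvar}

\subsection{Upper Bound}

\begin{corollary}
\label{cor:cvar}
Let the rewards lie in $[0,1]$, let $f$ be given by \eqref{eq:fcvar}, and let Assumption~\ref{ass:sampling} hold.

i) Suppose that the diameter is at most $D$, with $D\ge1$. Run Algorithm~\ref{alg} with $H=2D/\tau$ and $L=1$. It uses $\tO(D/(\tau\eps^2))$ samples per pair. With probability at least $1-\zeta$, we have $\CVaR_{\hat\pi}(s)\ge\CVaR^*-\eps$ for all $s$, and $|\hat R-1-\CVaR^*|\le\eps$.

ii) Suppose only that the MDP is weakly communicating. Then, almost surely, $\hat R_\nu-1\to\CVaR^*$, the policy $\hat\pi_\nu$ is CVaR-optimal for all large $\nu$, and every limit point of $\hat Z_\nu$ is a VaR of a CVaR-optimal policy.
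\end{corollary}

\begin{proof}
By \eqref{eq:RU}, $\CVaR_\pi(s)=\max_y\bar r_\pi(s,y)-1$, and so $\CVaR^*=\bar r^*-1$. We have $1-1/\tau\le f\le2$ and $f(\cdot,0)=1$, and the slope of $f$ in $y$ lies in $[1-1/\tau,1]$. Thus Definition~\ref{def:subtask} holds with $L=1$ and any $H\ge\max\{2,1/\tau,\sup_y\spn(h_y)\}$.

For i), we bound the span by the usual diameter argument \citep{JOA}. The range of $f(\cdot,y)$ has length at most $1/\tau$, so \eqref{eq:bellman} gives $h_y(s)\ge Ph_y(s,a)-1/\tau$ for every $a$. Apply this along a policy that reaches $s'$ from $s$ in expected time at most $D$. Optional stopping gives $h_y(s)\ge h_y(s')-D/\tau$. Theorem~\ref{thm:main} now applies.

Part ii) follows from Theorem~\ref{thm:as}. For its last claim, let $y\in\cZ^*$ and let $\pi$ be optimal for the reward $f(\cdot,y)$. Then $\pi$ is CVaR-optimal, and $y$ attains the maximum in \eqref{eq:RU} for its limiting reward distribution.
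\end{proof}

\subsection{Lower Bound}

\begin{theorem}
\label{thm:lower}
Let $\Gamma\doteq(|\cS|-1)(|\cA|-3)\ge96$, $D\ge8\log_2|\cS|$, $\tau\in(0,1)$, and $0<\eps\le1/36$. Consider an algorithm that makes at most $T$ adaptive simulator calls and returns a stationary, possibly randomized, policy. Suppose that on every MDP with these state and action sets, rewards in $\{0,1\}$, and diameter at most $D$, the policy has long-run CVaR at least $\CVaR^*-\eps$ with probability at least $3/4$. Then
\[
T\ge\frac{\Gamma D}{10368\,\tau\eps^2}.
\]
\end{theorem}

\begin{proof}
We adapt the construction of \citet{JOA}, making the bad state rare.

\textbf{The MDPs.} Put $p_1=8/D\le1$, $p_0=\tau p_1/2\le1/2$, and $\alpha=18\eps\le1/2$. State $0$ pays $0$, and states $1,\ldots,|\cS|-1$ pay $1$. From state $0$, every action leads to state $1$ with probability $p_1$, and otherwise stays.

Each state $i\ge1$ has a \emph{quit} action, which leads to $0$. It has two \emph{move} actions, which lead to $\min\{2i,|\cS|-1\}$ and $\min\{2i+1,|\cS|-1\}$. Its other $|\cA|-3$ actions \emph{stay} at $i$. Every move or stay action fails with probability $p_0$, in which case it leads to $0$ instead.

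Call this MDP $\mathcal M_0$. For each of the $\Gamma$ pairs $x$ consisting of a state and a stay action, let $\mathcal M_x$ be the same MDP with failure probability $(1-\alpha)p_0$ at $x$.

The moves form a tree of depth $d\le\log_2|\cS|\le D/8$, so $p_1d\le1$ and $p_0d\le1/2$. To reach a given state, quit, and then repeatedly wait for state $1$ and descend. An attempt takes at most $1/p_1+d\le D/4$ steps in expectation, and succeeds with probability at least $1/2$. The diameter is therefore at most $1+D/2\le D$.

\textbf{A good policy in $\mathcal M_x$ uses $x$ often.} Under any stationary policy, state $0$ is reachable from every state. So there is a unique stationary state-action distribution $\mu$. Let $\mu_0$ be the mass of state $0$. Balancing the flow into and out of that state gives
\[
p_1\mu_0\ge p_0(1-\mu_0)-\alpha p_0\mu(x).
\]
Consequently,
\begin{equation}
\label{eq:lbcvar}
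\CVaR_\pi=\Big(1-\frac{\mu_0}{\tau}\Big)^+\le1-\frac{1-\alpha\mu(x)}{2+\tau},
\end{equation}
with equality in both displays if the policy never quits.

Consider the policy that descends to the state of $x$ and then plays $x$. It has $\mu_0\le\tau/(2+\tau)\le1/3$. It spends a fraction at most $p_1\mu_0d\le1/3$ of the time descending. Hence it has $\mu(x)\ge1/3$ and CVaR at least $1/2$. By \eqref{eq:lbcvar}, every $\eps$-optimal policy therefore satisfies
\[
\mu(x)\ge1/3-3\eps/\alpha=1/6\qquad\text{and}\qquad\mu_0<\tau .
\]

\textbf{No policy is good for more than 24 pairs.} Fix a stationary policy. Let $n_x$ and $n_x^0$ be the expected numbers of uses of $x$ during one excursion away from state $0$, in $\mathcal M_x$ and $\mathcal M_0$ respectively.

The probability of using $x$ at least once is the same in both MDPs. After each use, the probability of no further use in the excursion is $p'+(1-p')\varrho$. Here $p'$ is the failure probability at $x$, and $\varrho$ is the same in both MDPs. It follows that $n_x\le n^0_x/(1-\alpha)\le2n_x^0$.

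If the policy is $\eps$-optimal in $\mathcal M_x$, then
\[
1/6\le\mu(x)=p_1\mu_0n_x\le4p_0n^0_x .
\]
An excursion in $\mathcal M_0$ has expected length at most $1/p_0$, so $\sum_xp_0n_x^0\le1$. The policy is thus $\eps$-optimal in at most $24$ of the MDPs $\mathcal M_x$.

\textbf{Change of measure.} Let $\mathbb P_0$ and $\mathbb P_x$ be the laws of the algorithm's run in $\mathcal M_0$ and $\mathcal M_x$. Let $T_x$ be the number of calls to $x$, and let $E_x$ be the event that the output is $\eps$-optimal in $\mathcal M_x$. The Kullback--Leibler divergence between the two outcome laws at $x$ is at most their $\chi^2$-divergence, which is at most $4p_0\alpha^2$. By the chain rule and Pinsker's inequality,
\[
3/4\le\mathbb P_x(E_x)\le\mathbb P_0(E_x)+\sqrt{2p_0\alpha^2\,\E_0[T_x]} .
\]
We average over $x$, using $\sum_x\mathbb P_0(E_x)\le24\le\Gamma/4$ and Jensen's inequality. This gives $1/2\le\sqrt{2p_0\alpha^2T/\Gamma}$. Substituting $p_0=4\tau/D$ and $\alpha=18\eps$ yields the claim.
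\end{proof}

\subsection{Additional Commentary}

\begin{remark}
An irreducible chain induced by a fixed policy is an MDP with one action. Corollary~\ref{cor:cvar} therefore also covers on-policy prediction of the long-run CVaR and VaR, a case that \citet{RED} leave without a guarantee.
\end{remark}

\begin{remark}
Nonlinear subtask functions need no separate treatment. For rewards in $[0,1]$ and $\lambda\in(0,1]$, take $f(r,z)=1+r-\lambda(r-z)^2$. Maximizing over $z$ gives one plus the long-run mean, minus $\lambda$ times the long-run variance. Since $f(\cdot,0)\ge1$ and $0\le f\le2$, Definition~\ref{def:subtask} holds with $H=2D$ and $L=2$. Swept RED thus learns a globally $\eps$-optimal mean--variance policy from $\tO(|\cS||\cA|D/\eps^2)$ samples.
\end{remark}

\end{document}
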